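# Rejection-Adjusted Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference replaces a target $e^{-V}$ on $\mathbb R^d$ by the closest product measure $\pi^\star$. Its updates involve integrals over $d-1$ coordinates, and estimating them makes the cost of existing algorithms polynomial in the inverse accuracy. We study the number of gradient queries needed when $V$ is smooth and strongly convex with condition number $\kappa$. We show that an explicit product measure with suboptimality $\delta$ can be fitted with $\widetilde O(\kappa^4d/\delta)$ queries, and that the exponent of $d/\delta$ cannot be lowered. Sampling is exponentially cheaper in the accuracy. We give an algorithm whose output is within total variation distance $\varepsilon$ of $\pi^\star$ after $d\cdot\mathrm{poly}(\kappa,\log(d/\varepsilon))$ queries. It combines line integral estimates of the marginal potentials, a debiased coordinate ascent iteration and an accept–reject step.

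## 1 Introduction

Mean-field variational inference (MFVI) is a standard method for approximate Bayesian computation (Blei et al., 2017). It seeks the product measure $\pi^\star$ that is closest to the target in Kullback–Leibler divergence, with no parametric restriction on the factors. For smooth and strongly log-concave targets, coordinate ascent converges to $\pi^\star$ at a linear rate (Arnese and Lacker, 2024; Lavenant and Zanella, 2024). These rates assume that high-dimensional integrals are computed exactly. Implementable methods estimate the integrals by Monte Carlo, and their guarantees are polynomial in the inverse accuracy (Jiang et al., 2024; Du et al., 2024).

In log-concave sampling, an accept–reject step reduces a polynomial dependence of this kind to a polylogarithmic one. An unbiased estimate of the score with light tails is enough to implement it (Chen et al., 2026b). Can MFVI be corrected in the same way? The obstacle is that $\pi^\star$ is defined implicitly. The score of each factor is an expectation under all the other factors, so the obvious unbiased estimate needs the very samples we want to produce.

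We resolve this with *Rejection-Adjusted Variational Inference* (RAVI). It first fits a rough product approximation. From there it runs a noisy coordinate ascent iteration, in which each gradient query informs all $d$ marginal potentials. Minibatches are combined with complex weights, chosen so that the final iterate has exponentially small bias although its variance is not exponentially small. Independent runs of this iteration then drive a rejection sampler.

The paper makes three contributions.

- We sample from $\pi^\star$ to total variation error $\varepsilon$ with $d\cdot\mathrm{poly}(\kappa,\log(d/\varepsilon))$ gradient queries (Theorem 5.1). To our knowledge, no earlier query bound for MFVI is polylogarithmic in $1/\varepsilon$.
- We fit an explicit product measure with suboptimality $\delta$ using $\widetilde O(\kappa^4d/\delta)$ queries (Proposition 3.1).
- We prove that fitting needs $(d/\delta)^{1-o(1)}$ queries as $d$ grows (Theorem 5.2). The fitting rate is therefore nearly optimal, and sampling from $\pi^\star$ is provably easier than describing it.

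## 2 Background and Setup

### 2.1 Mean-field variational inference

An algorithm accesses $V$ only through queries $x\mapsto\nabla V(x)$. We make the following assumption throughout.

**Assumption 2.1.** The function $V$ is twice continuously differentiable, $I\preceq\nabla^2V\preceq\kappa I$, and $|\nabla V(0)|\le\sqrt d$.

The unit lower bound is a choice of scale. The last condition can be arranged by a preliminary run of gradient descent. For a product probability measure $\mu=\bigotimes_{i=1}^d\mu_i$ with finite second moment, let
$$F(\mu)=\int V\,d\mu+\int\mu\log\mu .$$
Up to a constant, this is the KL divergence of $\mu$ from the target. It has a unique minimiser $\pi^\star$ among product measures, which satisfies
$$\pi_i^\star\propto e^{-u_i[\pi^\star]},\qquad u_i[\mu](x)=\int V(x,y_{-i})\prod_{j\ne i}\mu_j(dy_j) \tag{1}$$
(Lacker et al., 2024). Here $(x,y_{-i})$ has $x$ in position $i$. Note that $1\le u_i[\mu]''\le\kappa$. Coordinate ascent iterates (1).

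We write $\operatorname{Gap}(\mu)=F(\mu)-F(\pi^\star)$. The next lemma relates it to other distances (proof in Appendix A).

**Lemma 2.2.** *For every such $\mu$,*
$$\tfrac12W_2^2(\mu,\pi^\star)\le\operatorname{Gap}(\mu),\qquad \kappa^{-1}\mathrm{KL}(\mu\|\pi^\star)\le\operatorname{Gap}(\mu)\le\kappa\,\mathrm{KL}(\mu\|\pi^\star).$$

### 2.2 Standard inequalities

The letters $C,c$ denote positive universal constants, and $\mu(f)=\int f\,d\mu$. A measure satisfies $\mathrm{LSI}(s)$ if $\operatorname{Ent}(f^2)\le2s\,\mathbb E|\nabla f|^2$ for all smooth $f$. We use the following facts (Bakry et al., 2014).

- A density $e^{-U}$ on a convex set, with $\nabla^2U\succeq I$, satisfies $\mathrm{LSI}(1)$.
- Products and 1-Lipschitz images preserve $\mathrm{LSI}(s)$. Tilting by $e^g$ multiplies $s$ by at most $e^{\sup g-\inf g}$.
- If $\mu$ satisfies $\mathrm{LSI}(s)$, then $\operatorname{Var}_\mu f\le s\,\mu(|\nabla f|^2)$ (Poincaré) and $W_2^2(\nu,\mu)\le2s\,\mathrm{KL}(\nu\|\mu)$ (Talagrand). Also, $\mu(|f-\mu(f)|>t)\le2e^{-t^2/2s}$ for 1-Lipschitz $f$.

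We use Bernstein's inequality in the following form (Pinelis, 1994). If $\xi_j$ are independent centred elements of a Hilbert space, with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le\sigma^2$, then $\|\sum_j\xi_j\|\le C(\sigma\sqrt t+bt)$ with probability at least $1-2e^{-t}$.

Finally, $\mathsf h(\mu,\nu)^2=\sum_i\int(\sqrt{\mu_i}-\sqrt{\nu_i})^2$ defines a metric on product measures, and $\mathsf h^2\le\mathrm{KL}$.

## 3 Rejection-Adjusted Variational Inference

Sections 3.1 and 3.2 fit a pilot and use it to restrict the problem to a box. Section 3.3 estimates the map $u$ from gradients. Section 3.4 turns these estimates into a nearly unbiased estimate of the optimal potentials, which Section 3.5 uses to accept or reject proposals.

### 3.1 Fitting a pilot

As in Jiang et al. (2024), we represent a product measure as the law $\mu_T$ of $T(Z)=(T_1(Z_1),\dots,T_d(Z_d))$, where $Z\sim\mathcal N(0,I)$ and each $T_i$ is increasing. Then
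$$F(\mu_T)=\mathbb E V(T(Z))-\sum_i\mathbb E\log T_i'(Z_i)+\text{const}.$$
Let $T^\star$ represent $\pi^\star$, and put $\|T\|_{\mathcal H}^2=\mathbb E|T(Z)|^2+\sum_i\mathbb E\,T_i'(Z_i)^2$.

Given $\delta\in(0,1]$, set $A=\sqrt{2\log(16\kappa d/\delta)}$. Partition $[-A,A]$ into intervals of length at most $h_0$, where $4\kappa^2(1+A)^2h_0^2=\delta/(8\kappa d)$. Let $\mathcal S$ be the space of continuous functions that are affine on each interval and on the two remaining half-lines. Define
$$\mathcal T=\{T\in\mathcal S^d:\ \kappa^{-1/2}\le T_i'\le1\text{ for all }i\}.$$

> **Algorithm 1: Proximal fitting.**
> Start from the identity map $T^0$ and let $N=\lceil CA^2\kappa^3d/\delta\rceil$. Repeat for $\lceil2\kappa\log(2\kappa^2d/\delta)\rceil$ steps, and return the last iterate.
>
> 1. Draw $Z^1,\dots,Z^N\sim\mathcal N(0,I)$ and form $\hat g(U)=\frac1N\sum_a\langle\nabla V(T^t(Z^a)),U(Z^a)\rangle$.
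> 2. Let $T^{t+1}$ minimise $\hat g(U)+\frac\kappa2\mathbb E|U(Z)-T^t(Z)|^2-\sum_i\mathbb E\log U_i'(Z_i)$ over $U\in\mathcal T$.

Keeping the entropy exact makes each subproblem strongly convex in $\mathcal H$. The noise can then be measured in the dual norm, where its variance is bounded independently of the mesh. This gives the following rate (proof in Appendix B.1).

**Proposition 3.1.** *Algorithm 1 makes $O(\kappa^4(d/\delta)\log^2(2\kappa d/\delta))$ queries, and its output satisfies $\frac12\mathbb E\|T-T^\star\|_{\mathcal H}^2\le\mathbb E\operatorname{Gap}(\mu_T)\le\delta$.*

### 3.2 Restriction to a box

Fix $\varepsilon\in(0,1/2]$ and set
$$\ell=\lceil C_0\log(\kappa d/\varepsilon)\rceil,\quad R=3\sqrt\ell,\quad M=C_1\kappa^3\ell^2,\quad r=\frac1{4\kappa M},\quad\eta=\frac r{200\kappa},\quad n=\Big\lceil\frac{dM^2}{\eta^2}\Big\rceil .$$
The universal constant $C_1$ is chosen large first, and then $C_0$. No constant $C$ in Appendices B–D depends on $C_0$. We call a quantity *negligible* if it is at most $C(\kappa d\ell)^Ce^{-\ell/C}$ for some $C$ independent of $C_0$. For large $C_0$, each negligible quantity below is smaller than $\varepsilon$ times any fixed inverse power of $\kappa d\ell$.

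Run Algorithm 1 independently $8\ell$ times with $\delta=\eta^2/(288M^2)$. Keep the output $T$ around which the smallest $\mathcal H$-ball contains more than half of the outputs (Nemirovski and Yudin, 1983). Call the pilot *good* if $\|T-T^\star\|_{\mathcal H}\le\eta/(2M)$.

Let $I_i$ be the closed interval of radius $R$ around $\mathbb ET_i(Z_i)$, and let $B=\prod_iI_i$. Let $\rho$ be $\mu_T$ conditioned on $B$.

For the analysis, let $\pi$ minimise $F$ among product measures on $B$. It exists by compactness and lower semicontinuity. Optimality in each factor gives $\pi_i\propto e^{-f_i^\star}$ on $I_i$, where $f^\star=u[\pi]$. In particular, $\pi$ satisfies $\mathrm{LSI}(1)$.

Potentials belong to the Banach space $E$ of tuples $v=(v_i)$ of continuous functions $v_i:I_i\to\mathbb C$, each taken modulo constants. Using the representatives with $\pi_i(v_i)=0$, define
$$|v|_\infty=\max_i\sup|v_i|,\qquad|v|_2^2=\sum_i\pi_i(|v_i|^2),\qquad\|v\|=|v|_\infty+4R\kappa^2|v|_2 .$$

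The definition of $u[p]$ extends to complex densities $p_i$ on $I_i$ with $\int p_i=1$. Put $\bar p_i=|p_i|/\|p_i\|_{L^1}$ and $\bar p=\bigotimes_i\bar p_i$. We call $p$ *admissible* if $\bar p$ satisfies $\mathrm{LSI}(2)$ and
$$\prod_i\|p_i\|_{L^1}\le2,\qquad W_2(\bar p,\pi^\star)\le1,\qquad\mathsf h(\bar p,\pi)\le1 .$$

**Lemma 3.2.** *The pilot is good with probability at least $1-e^{-\ell}$. In that case $\mathrm{KL}(\pi\|\pi^\star)$ and $W_2(\pi,\pi^\star)$ are negligible, $\rho$ is admissible, and $\|u[\rho]-f^\star\|\le\eta$.*

The proof is in Appendix B.2. The remaining statements of Section 3 are conditional on a good pilot.

### 3.3 A line integral estimator of the potentials

Up to a constant,
$$u_i[p](x)=\int_B\mathbf 1\{y_i\le x\}\,\partial_iV(y)\prod_{j\ne i}p_j(y_j)\,dy .$$
One random point $Y$ can serve all $d$ of these integrals. Its coordinate $Y_i$ is the position along the line for potential $i$, and is an integration variable for the others. To cover the tails, we draw $Y$ from the product of the defensive mixtures (Hesterberg, 1995)
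$$q_i=\Big(1-\frac1{2d}\Big)\bar p_i+\frac1{4dR}\quad\text{on }I_i .$$

To keep the estimates continuous, divide $I_i$ into $\lceil e^\ell\rceil$ equal cells. Let $\psi_i(x,y)$ be the fraction of the cell containing $y$ that lies to the left of $x$. Writing $[\,\cdot\,]_L$ for clipping to $[-L,L]$, define
$$G_i(x)=\frac{\psi_i(x,Y_i)}{q_i(Y_i)}\,[\partial_iV(Y)]_{3\kappa R}\prod_{j\ne i}\frac{p_j(Y_j)}{q_j(Y_j)} . \tag{2}$$
Let $\widehat G(p)$ be the average of $n$ independent copies of $G=(G_i)$. It costs $n$ queries, and has the following accuracy (proof in Appendix C).

**Lemma 3.3.** *Let $p$ be admissible. Then $\|\widehat G(p)\|\le C(\kappa d\ell)^C$ surely. Both $\|\mathbb E\widehat G(p)-u[p]\|$ and $\mathbb P(\|\widehat G(p)-u[p]\|>\eta)$ are negligible.*

### 3.4 Debiased coordinate ascent

For $f\in E$, let $p_i^f=e^{-f_i}/\int_{I_i}e^{-f_i}$. In the variable $v=f-f^\star$, a damped parallel step of coordinate ascent is
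$$\Psi(v)=(1-\kappa^{-1})v+\kappa^{-1}\big(u[p^{f^\star+v}]-f^\star\big).$$
Although $V$ has only two derivatives, $\Psi$ is holomorphic on a ball whose radius does not shrink polynomially with $d$ (proof in Appendix D.1).

**Lemma 3.4.** *On $\{\|v\|<1/8\}$, the density $p^{f^\star+v}$ is well defined and admissible, and $\Psi$ is holomorphic. If $\|v\|\le r$, then $\|\Psi(v)\|\le(1-\frac1{4\kappa^2})\|v\|$.*

Plain minibatch averaging leaves a bias that decays only polynomially in the batch size, because the noise passes through nonlinear steps. We instead use the weights $w_1,\dots,w_\ell\in\mathbb C$ defined by
$$\prod_{a=1}^\ell(1+w_az)=\sum_{k=0}^\ell\frac{z^k}{k!}.$$
They cancel the first $\ell$ moments of any centred noise (proof in Appendix D.2).

**Lemma 3.5.** *We have $\sum_aw_a=1$ and $\sum_a|w_a|\le5$. Let $\xi_1,\dots,\xi_\ell$ be i.i.d. and centred, with values in a finite-dimensional subspace of $E$ and $\|\xi_a\|\le s$. If $\varphi:\{\|z\|<20s\}\to E$ is holomorphic and bounded in norm by 1, then*
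$$\Big\|\mathbb E\,\varphi\Big(\sum_aw_a\xi_a\Big)-\varphi(0)\Big\|\le4^{-\ell}.$$

A *run* from $f^0$ consists of $S=\lceil4\kappa^2\ell\rceil$ steps of
$$f^{t+1}=(1-\kappa^{-1})f^t+\kappa^{-1}\sum_{a=1}^\ell w_a\widehat G^{t,a}(p^{f^t}), \tag{3}$$
where the $\widehat G^{t,a}$ use fresh independent randomness. It returns $f^S$, or $f^0$ if a normalising constant vanishes. The output is nearly unbiased in the following sense (proof in Appendix D.3).

**Proposition 3.6.** *Let $\|f^0-f^\star\|\le r$. The output of a run coincides, except with negligible probability, with a random $\tilde f$ such that $\|\tilde f-f^\star\|\le r$ surely and $\|\mathbb E\tilde f-f^\star\|$ is negligible.*

### 3.5 The accept–reject step

For a product measure $\nu$ on $B$ and $g\in E$, write $g^\nu(x)=\sum_i(g_i(x_i)-\nu_i(g_i))$. If $f^0$ is real and $\nu=p^{f^0}$, then $\pi\propto\nu\exp(-(f^\star-f^0)^\nu)$. A run estimates this exponent.

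To exponentiate the mean of the estimate, we use the Poisson product coin, as in Chen et al. (2026a) and Lam et al. (2026). If $J_1,J_2,\dots\in[-1,1]$ are i.i.d. and $P\sim\mathrm{Poisson}(2)$ is independent of them, then
$$\mathbb E\prod_{j=1}^P\frac{1-J_j}2=e^{-2}\sum_{k\ge0}\frac{(1-\mathbb EJ_1)^k}{k!}=e^{-1-\mathbb EJ_1}. \tag{4}$$

> **Algorithm 2: RAVI.**
>
> 1. Compute $B$ and $\rho$ as in Section 3.2. Set $f^0=\widehat G(\rho)$ and $\nu=p^{f^0}$.
> 2. Draw $X\sim\nu$ and $P\sim\mathrm{Poisson}(2)$. If the values of $P$ drawn so far sum to more than $40\ell$, return $X$.
> 3. Perform $P$ independent runs from $f^0$, with outputs $f^{(j)}$. Set $J_j=[\operatorname{Re}(f^{(j)}-f^0)^\nu(X)]_1$.
> 4. Return $X$ with probability $\prod_{j\le P}(1-J_j)/2$. Otherwise go to step 2.

### 3.6 Implementation considerations

**Sparse storage.** The fine grid in (2) is never stored. Each query adds two knots to each piecewise linear potential. Normalising constants are available in closed form, and each $q_i$ can be sampled directly.

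**Work between queries.** Step 2 of Algorithm 1 splits into $d$ convex programs of polynomial size, none of which involves $V$. We count queries and assume exact arithmetic.

## 4 Related work

**Algorithms for MFVI.** Arnese and Lacker (2024) and Lavenant and Zanella (2024) analyse coordinate ascent through geodesic convexity, and Lacker (2023) studies the associated gradient flow. These works use exact conditional expectations. The closest algorithmic work is Jiang et al. (2024), from which we take the piecewise linear parametrisation and the use of Caffarelli's theorem. Their stochastic gradient bound grows polynomially with the number of basis functions, a factor that Proposition 3.1 removes. Du et al. (2024) analyse a particle method with polynomial dependence on the accuracy. Kim et al. (2025) obtain nearly dimension-free rates for location-scale families, whose optimum is generally not $\pi^\star$.

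**High-accuracy sampling.** Poisson product estimators go back at least to Wagner (1988) and Beskos et al. (2006). Gopi et al. (2022) implement rejection sampling from unbiased function values. Chen et al. (2026a) and Lam et al. (2026) estimate log density ratios by evaluating a score at a random point of a path, a device that (2) also uses. Chen et al. (2026b) allow stochastic gradients and observe a separation between sampling and optimisation. These results need an oracle for the potential or score of the law being sampled, which MFVI does not supply.

**Mean-field particle systems.** Kook et al. (2024) sample McKean–Vlasov stationary laws with a number of particles polynomial in the inverse accuracy. Corrections to the finite-particle bias are studied in arXiv:2612.13331. Our problem instead couples $d$ different marginals through an interaction of order up to $d$.

**Bias reduction.** Stefanski (1989) removes the bias of analytic functions of a Gaussian mean by adding imaginary noise. Lemma 3.5 is a distribution-free relative of this idea, built on the zeros of the truncated exponential (Szegő, 1924). Cui and Liu (2025) reduce the bias of conditional sampling to any fixed order, whereas our order grows with $\log(1/\varepsilon)$.

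## 5 Query complexity guarantees

We now state the guarantee for the complete sampler (proof in Appendix E).

**Theorem 5.1.** *Under Assumption 2.1, for every $\varepsilon\in(0,1/2]$, the output $X$ of Algorithm 2 satisfies $\|\operatorname{law}(X)-\pi^\star\|_{\mathrm{TV}}\le\varepsilon$. On every execution, the number of gradient queries is*
$$O\big(\kappa^{20}\,d\,\log^{11}(\kappa d/\varepsilon)\big).$$

No algorithm that outputs a description of $\pi^\star$ can have this dependence on $\varepsilon$. The proof, in Appendix F, uses hidden bumps as in Bakhvalov (1959), placed in independent blocks as in Ge et al. (2020).

**Theorem 5.2.** *For every integer $k\ge1$ there is $c_k>0$ with the following property. Let $d\ge k+1$, and consider a randomised algorithm that makes at most $Q\ge1$ queries to $(V,\nabla V)$ and outputs a product measure $\hat\mu$. Then*
$$\sup_V\mathbb E\operatorname{Gap}(\hat\mu)\ge c_k\,d\,Q^{-1-4/k},\qquad\sup_V\mathbb E\|\hat\mu-\pi^\star\|_{\mathrm{TV}}^2\ge c_k\,Q^{-1-4/k},$$
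*where the suprema are over potentials satisfying Assumption 2.1 with $\kappa=3$.*

Expected gap $\delta$ therefore requires $\Omega_k((d/\delta)^{k/(k+4)})$ queries, and this exponent tends to that of Proposition 3.1 as $k$ grows. Likewise, describing $\pi^\star$ to root-mean-square total variation error $\varepsilon$ requires $\Omega_k(\varepsilon^{-2k/(k+4)})$ queries.

## 6 Conclusion

For well-conditioned targets, fitting the mean-field optimum costs about $d/\delta$ gradients. Sampling from it costs a nearly linear number of gradients, with polylogarithmic dependence on the accuracy. Several limitations remain. The exponents of $\kappa$ and of the logarithm in Theorem 5.1 are large and have not been optimised, so we make no claim about practical performance. We treat only one-dimensional factors. The lower bound concerns fitting, and it remains open whether high-accuracy sampling is possible with a number of queries sublinear in $d$.

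## A Proof of Lemma 2.2

The optimal coupling of $X\sim\pi^\star$ and $Y\sim\mu$ is the product of the one-dimensional monotone couplings. Hence the law $\mu_s$ of $(1-s)X+sY$ is a product measure. The term $\int\mu_s\log\mu_s$ is convex in $s$ (McCann, 1997), so
$$F(\pi^\star)\le F(\mu_s)\le(1-s)F(\pi^\star)+sF(\mu)-\tfrac12s(1-s)W_2^2(\mu,\pi^\star).$$
Dividing by $s$ and letting $s\to0$ proves the first claim.

By (1),
$$\operatorname{Gap}(\mu)-\mathrm{KL}(\mu\|\pi^\star)=\mathbb E\Big[V(Y)-V(X)-\sum_i\big(V(Y_i,X_{-i})-V(X)\big)\Big].$$
Expand around $X$. The linear terms cancel. The remainder of $V(Y)-V(X)$ lies between $\frac12|Y-X|^2$ and $\frac\kappa2|Y-X|^2$, and so does the sum of the other remainders. Thus $|\operatorname{Gap}-\mathrm{KL}|\le\frac{\kappa-1}2W_2^2$. The first claim now gives $\mathrm{KL}\le\kappa\operatorname{Gap}$, and Talagrand's inequality gives $\operatorname{Gap}\le\kappa\,\mathrm{KL}$. ∎

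## B Proofs for the pilot

### B.1 Proof of Proposition 3.1

We write $F(T)$ and $\operatorname{Gap}(T)$ for the values at $\mu_T$.

**Approximation.** Caffarelli's theorem (2000) states that the monotone map from $e^{-U}$ to $e^{-W}$ is $\sqrt{b/a}$-Lipschitz when $U''\le b$ and $W''\ge a>0$. Applying it in both directions gives $\kappa^{-1/2}\le T_i^{\star\prime}\le1$.

For $T\in\mathcal T$, the function $s\mapsto F(T^\star+s(T-T^\star))$ is defined on a neighbourhood of $[0,1]$ and is minimised at 0. On $[0,1]$ its second derivative lies between $\|T-T^\star\|_{\mathcal H}^2$ and $\kappa\|T-T^\star\|_{\mathcal H}^2$. Therefore
$$\tfrac12\|T-T^\star\|_{\mathcal H}^2\le\operatorname{Gap}(T)\le\tfrac\kappa2\|T-T^\star\|_{\mathcal H}^2. \tag{5}$$

Write $u_i=u_i[\pi^\star]$. Differentiating the change of variables formula gives $T_i^{\star\prime\prime}/T_i^{\star\prime}=-z+u_i'(T_i^\star)T_i^{\star\prime}$. The function $u_i'\circ T_i^\star$ is $\kappa$-Lipschitz and has Gaussian mean zero. Hence $|T_i^{\star\prime\prime}(z)|\le2\kappa(1+|z|)$.

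Let $\bar T\in\mathcal T$ have the same mean as $T^\star$, with slope on each piece equal to the Gaussian average of the slope of $T^\star$. Then
$$\mathbb E(\bar T_i'-T_i^{\star\prime})^2\le4\kappa^2(1+A)^2h_0^2+2e^{-A^2/2}=\frac\delta{4\kappa d}.$$
By Poincaré's inequality and (5), $\operatorname{Gap}(\bar T)\le\delta/4$.

**Point evaluations.** Let $\mathsf k(z)=\sup\{f(z)^2:f\in\mathcal S,\ \|f\|_{\mathcal H}\le1\}$, and let $\phi$ be the standard normal density. For $z\ge1$,
$$|f(z)|\le\int_0^1|f|+\int_0^z|f'|,\qquad\int_0^z\frac1\phi\le\frac2{z\phi(z)} .$$
Cauchy–Schwarz gives $\mathsf k(z)\le C/((1+|z|)\phi(z))$. The same argument covers $z\le-1$ and $|z|\le1$.

We also have $\mathsf k=\sum_je_j^2$ for every orthonormal basis $(e_j)$ of $\mathcal S$. For either outer half-line, we can choose the basis so that all but two elements vanish there. Gaussian integration by parts gives $\int(1+z^2)f^2\phi\le4\|f\|_{\mathcal H}^2$, so each half-line contributes at most 8 to the next integral. Hence
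$$\int(1+z^2)\,\mathsf k(z)\phi(z)\,dz\le CA^2. \tag{6}$$

**Noise.** Condition on $T^t$. Let $g=\mathbb E\hat g$ and $\xi=\hat g-g$, and let $\|\cdot\|_*$ be the norm dual to $\mathcal H$ on $\mathcal S^d$. Put $\Delta_t=F(T^t)-\min_{\mathcal T}F$.

The function $b_i=\partial_iV\circ T^t$ is $\kappa$-Lipschitz, so
$$\mathbb E[b_i^2\mid Z_i]\le2(\mathbb Eb_i)^2+5\kappa^2(1+Z_i^2).$$
Translating $T^t$ by $-\mathbb Eb/\kappa$ stays in $\mathcal T$ and lowers $F$ by at least $|\mathbb Eb|^2/(2\kappa)$. Thus $|\mathbb Eb|^2\le2\kappa\Delta_t$. With (6),
$$\mathbb E\|\xi\|_*^2\le\frac1N\sum_i\mathbb E[b_i^2\,\mathsf k(Z_i)]\le\frac{CA^2}N(\kappa^2d+\kappa\Delta_t). \tag{7}$$

**Descent.** Let $\mathcal M(U)$ be the objective of step 2 with $g$ in place of $\hat g$, shifted by a constant so that $\mathcal M(T^t)=F(T^t)$. Then
$$F(U)\le\mathcal M(U)\le F(U)+\tfrac{\kappa-1}2\,\mathbb E|U(Z)-T^t(Z)|^2 .$$
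The function $\mathcal M+\xi$ is 1-strongly convex in $\mathcal H$ on $\mathcal T$ and is minimised at $T^{t+1}$. For every $U\in\mathcal T$ it follows that
$$F(T^{t+1})\le\mathcal M(U)+\xi(U-T^{t+1})-\tfrac12\|U-T^{t+1}\|_{\mathcal H}^2\le\mathcal M(U)+\tfrac12\|\xi\|_*^2 .$$
Take $U=(1-\kappa^{-1})T^t+\kappa^{-1}\arg\min_{\mathcal T}F$. The strong convexity of $F$ in $L^2$ cancels the quadratic term, leaving $\Delta_{t+1}\le(1-\kappa^{-1})\Delta_t+\frac12\|\xi\|_*^2$. By (7) and the choice of $N$,
$$\mathbb E\Delta_{t+1}\le\Big(1-\frac1{2\kappa}\Big)\mathbb E\Delta_t+\frac\delta{4\kappa}.$$

The log-Sobolev inequality for the target gives $\Delta_0\le\frac12\mathbb E|\nabla V(Z)-Z|^2\le\kappa^2d/2$. At the last step, therefore, $\mathbb E\Delta_t\le\delta/4+\delta/2$. Adding the approximation error and using (5) completes the proof. ∎

### B.2 Proof of Lemma 3.2

By Proposition 3.1 and Markov's inequality, each output is within $\sqrt{8\delta}$ of $T^\star$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell}$. The selected ball then has radius at most $2\sqrt{8\delta}$ and contains one of these outputs. Its centre is within $3\sqrt{8\delta}=\eta/(2M)$ of $T^\star$.

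Suppose the pilot is good and write $\mu=\mu_T$. Then $W_2(\mu,\pi^\star)\le\eta/(2M)$, and $\mathrm{KL}(\mu\|\pi^\star)\le1/8$ by (5) and Lemma 2.2. Both measures satisfy $\mathrm{LSI}(1)$, and their means differ by at most 1. Hence $\mu(B^c)$ and $\pi^\star(B^c)$ are negligible. Comparing $\pi$ with $\pi^\star$ conditioned on $B$ gives
$$\operatorname{Gap}(\pi)\le\kappa\log(1/\pi^\star(B)).$$
By Lemma 2.2, $\mathrm{KL}(\pi\|\pi^\star)$ and $W_2(\pi,\pi^\star)$ are negligible.

Similarly, $\mathrm{KL}(\rho\|\mu)=\log(1/\mu(B))$ is negligible, and so is $W_2(\rho,\mu)$. The triangle inequality gives $\mathsf h(\rho,\pi)\le1$, $W_2(\rho,\pi^\star)\le1$ and $W:=W_2(\rho,\pi)\le\eta/M$. The measure $\rho$ is a 1-Lipschitz image of a Gaussian conditioned on a box, so it satisfies $\mathrm{LSI}(1)$. It is therefore admissible.

Let $v=u[\rho]-u[\pi]$. Since $\partial_iV$ is $\kappa$-Lipschitz, $|v_i'|\le\kappa W$, and so $|v|_\infty\le2R\kappa W$. Under the optimal product coupling of $X\sim\pi$ and $Y\sim\rho$,
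$$u_i[\rho]'(Y_i)-u_i[\pi]'(X_i)=\mathbb E[\partial_iV(Y)-\partial_iV(X)\mid X_i,Y_i].$$
The vector of these differences has $L^2$ norm at most $\kappa W$. Replacing $Y_i$ by $X_i$ on the left adds at most $\kappa W$. Poincaré's inequality gives $|v|_2\le2\kappa W$. Thus $\|v\|\le10R\kappa^3W\le MW\le\eta$. ∎

## C Proof of Lemma 3.3

Write $L=3\kappa R$, so that $LR=27\kappa\ell$. Since $(1-\frac1{2d})^d\ge\frac12$ and each $\|p_j\|_{L^1}\ge1$, the product in (2) has modulus at most 4. Before or after centring under $\pi_i$, we therefore have
$$|G_i(x)|\le\frac{4L}{q_i(Y_i)}\le16LRd,\qquad\mathbb E|G_i(x)|^2\le16L^2\int_{I_i}\frac1{q_i}\le128L^2R^2d. \tag{8}$$
This proves the sure bound.

**Bias.** Without clipping, $\mathbb EG_i(x)=\int\psi_i(x,y)\,u_i[p]'(y)\,dy$. Up to a constant, this is the linear interpolant of $u_i[p]$ on the grid. Since $|u_i[p]''|\le2\kappa$, the interpolation error is negligible.

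The function $u_i[\pi^\star]'$ is $\kappa$-Lipschitz and has mean zero under $\pi_i^\star$. This measure has variance at most 1, and its mean is within 1 of the centre of $I_i$. So $|u_i[\pi^\star]'|\le\kappa(R+2)$ on $I_i$. As $W_2(\bar p,\pi^\star)\le1$,
$$|u_i[\bar p]'|\le\kappa(R+3)\le2\kappa R\quad\text{on }I_i. \tag{9}$$
For fixed $y\in I_i$, the function $\partial_iV(y,\cdot)$ is $\kappa$-Lipschitz, and (9) bounds its mean under $\bar p$. By concentration, the $\bar p$-expectation of $(|\partial_iV(y,\cdot)|-L)_+$ is negligible, uniformly in $y$. Clipping changes $\mathbb EG_i(x)$ by at most $4R$ times this bound. The total bias is negligible.

**Deviation in $|\cdot|_\infty$.** Each component of $\widehat G-\mathbb EG$ is piecewise linear, so its modulus is largest at a grid point. Apply Bernstein's inequality with (8) and $t=3\ell$, and take a union bound over the grid points. Since $n\ge d\ell^2$, except with negligible probability,
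$$|\widehat G-\mathbb EG|_\infty\le C\kappa\ell^{3/2}\sqrt{d/n}. \tag{10}$$

**Deviation in $|\cdot|_2$.** We have $|G|_2^2\le16L^2\sum_is_i(Y_i)$, where
$$s_i(y)=\frac{\operatorname{Var}_{\pi_i}\psi_i(\cdot,y)}{q_i(y)^2}\le(4dR)^2 .$$
The density $\pi_i$ is unimodal, so the side of $y$ away from the mode has mass at most $2R\pi_i(y)$. By (9) with $p=\pi$, the function $\log\pi_i$ is $2\kappa R$-Lipschitz. The cell containing $y$ has negligible length, so its mass is at most $R\pi_i(y)$. Since $\psi_i(\cdot,y)$ is constant outside these two sets, its variance is at most $3R\pi_i(y)$.

Now use $\pi_i\le2\bar p_i+2(\sqrt{\pi_i}-\sqrt{\bar p_i})^2$ and $q_i\ge\max\{\bar p_i/2,\,1/(4dR)\}$. These give
$$\sum_i\mathbb Es_i(Y_i)\le3R\sum_i\int_{I_i}\frac{\pi_i}{q_i}\le3R\big(8Rd+8Rd\,\mathsf h(\bar p,\pi)^2\big)\le48R^2d .$$
The variables $s_i(Y_i)/(4dR)^2$ are independent, lie in $[0,1]$, and have total mean at most 3. By Chernoff's bound, their sum exceeds $\ell+6$ with probability at most $e^{-\ell}$.

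Replace $G$ by zero on that event. This changes its mean negligibly, and changes $\widehat G$ only with negligible probability. The modified variable satisfies $|G|_2\le CLRd\sqrt\ell$ and $\mathbb E|G|_2^2\le CL^2R^2d$. Bernstein's inequality with $t=\ell$ and $n\ge d\ell^2$ now gives (10) for $|\cdot|_2$ as well.

Combining the two norms, $\|\widehat G-\mathbb EG\|\le C\kappa^3\ell^2\sqrt{d/n}\le\eta/2$ when $C_1$ is large. The bias is below $\eta/2$ when $C_0$ is large. ∎

## D Proofs for the debiased iteration

### D.1 Proof of Lemma 3.4

Expectations in this proof are over $X\sim\pi$. Write $H=\nabla^2V$ and $D_i(x)=\partial_iV(x)-f_i^{\star\prime}(x_i)$. Then $\mathbb E[D_i\mid X_i]=0$, and $\mathbb E[D_i^2\mid X_i]\le\kappa^2$ by Poincaré's inequality.

**A dimension-free bound.** For bounded functions $a_i:I_i\to\mathbb C$, we claim that
$$\mathbb E\Big|\sum_ia_i(X_i)D_i(X)\Big|^2\le4\kappa^2\sum_i\pi_i(|a_i|^2). \tag{11}$$
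The sum has mean zero. By the Efron–Stein inequality, its variance is at most the sum over $j$ of its expected variance in $X_j$ alone. For each $j$, separate the term $i=j$ and apply the one-dimensional Poincaré inequality to the rest. This gives the upper bound
$$2\sum_j\mathbb E|a_jD_j|^2+2\,\mathbb E|(H-\operatorname{diag}H)a|^2,\qquad a=(a_i(X_i))_i .$$
Both $H$ and $\operatorname{diag}H$ lie between $I$ and $\kappa I$, so their difference has norm at most $\kappa$. This proves (11).

**Admissibility.** Let $\|v\|<1/8$, with each $v_i$ centred. Then $|\pi_i(e^{-v_i})-1|\le\pi_i(|v_i|^2)\le1/64$. So $p=p^{f^\star+v}$ is well defined, and $\lambda_i=p_i/\pi_i=e^{-v_i}/\pi_i(e^{-v_i})$ satisfies
$$\tfrac12\le|\lambda_i|\le2,\qquad1\le\pi_i(|\lambda_i|^2)\le1+2\pi_i(|v_i|^2).$$
With $\lambda=\prod_i\lambda_i$, we get $\mathbb E|\lambda|^2\le e^{1/32}$. Hence $\prod_i\|p_i\|_{L^1}=\mathbb E|\lambda|\in[1,2]$ and $\mathrm{KL}(\bar p\|\pi)\le\log\mathbb E|\lambda|^2\le1/32$. The conditions on $\mathsf h$ and $W_2$ follow. Each $\bar p_i$ is a tilt of $\pi_i$ with oscillation at most $1/4$, so $\bar p$ satisfies $\mathrm{LSI}(2)$.

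**Holomorphy.** Let $\Phi(v)=u[p^{f^\star+v}]-f^\star$. It is holomorphic because $v\mapsto p^{f^\star+v}$ is holomorphic and each $u_i$ is bounded and multilinear. Also $\Phi(0)=0$, and
$$\Phi_i(v)'(x)=\mathbb E\Big[D_i(x,X_{-i})\prod_{j\ne i}\lambda_j(X_j)\Big].$$
Cauchy–Schwarz gives $|\Phi_i'|\le2\kappa$, so $|\Phi|_\infty\le4\kappa R$. Taking $a_i=\overline{\Phi_i'}/\lambda_i$ in (11) gives
$$\sum_i\pi_i(|\Phi_i'|^2)=\mathbb E\Big[\lambda\sum_ia_iD_i\Big]\le8\kappa\Big(\sum_i\pi_i(|\Phi_i'|^2)\Big)^{1/2}.$$
By Poincaré's inequality, $|\Phi|_2\le8\kappa$. Thus $\|\Phi\|\le36R\kappa^3$ on the ball.

The derivative of $\Phi$ at zero is $-K$, where $(Kv)_i(x)=\sum_{j\ne i}\mathbb E[V(x,X_{-i})v_j(X_j)]$. Cauchy's estimates on the complex line through $v$ give
$$\|\Phi(v)+Kv\|\le CR\kappa^3\|v\|^2\le M\|v\|^2\qquad\text{for }\|v\|\le1/16. \tag{12}$$

**The linear part.** The operator $K$ is real and symmetric for the inner product of $|\cdot|_2$. For real centred $v$, define
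$$a_i(x)=\frac1{\pi_i(x)}\int_x^{\max I_i}v_i\,\pi_i .$$
This function vanishes at both endpoints, and $v_i=-a_i'+f_i^{\star\prime}a_i$. Integration by parts gives
$$\pi_i(v_i^2)=\pi_i(a_i'^2)+\pi_i(f_i^{\star\prime\prime}a_i^2),\qquad\langle v,Kv\rangle=\sum_{i\ne j}\mathbb E[a_iH_{ij}a_j].$$
Since $f_i^{\star\prime\prime}(X_i)=\mathbb E[H_{ii}\mid X_i]$, we obtain
$$|v|_2^2=\sum_i\pi_i(a_i'^2)+\mathbb E\langle a,(\operatorname{diag}H)a\rangle,\qquad\langle v,(I+K)v\rangle=\sum_i\pi_i(a_i'^2)+\mathbb E\langle a,Ha\rangle .$$
Therefore $\kappa^{-1}I\preceq I+K\preceq\kappa I$.

Let $\mathcal L=I-\kappa^{-1}(I+K)$. It follows that $|\mathcal Lv|_2\le(1-\kappa^{-2})|v|_2$, also for complex $v$. Next,
$$|(Kv)_i'(x)|=\Big|\mathbb E\Big[D_i(x,X_{-i})\sum_{j\ne i}v_j(X_j)\Big]\Big|\le\kappa|v|_2,$$
so $|\mathcal Lv|_\infty\le(1-\kappa^{-1})|v|_\infty+2R|v|_2$. By the definition of the norm, $\|\mathcal Lv\|\le(1-\frac1{2\kappa^2})\|v\|$.

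Finally, for $\|v\|\le r$, (12) gives $\|\Psi(v)-\mathcal Lv\|\le\kappa^{-1}M\|v\|^2\le\|v\|/(4\kappa^2)$. ∎

### D.2 Proof of Lemma 3.5

Taking logarithms in the definition of the weights gives $\sum_a\log(1+w_az)=z+O(z^{\ell+1})$. Hence $\sum_aw_a=1$, and $\sum_aw_a^k=0$ for $2\le k\le\ell$.

The point $z=-1/w_a$ is a zero of the truncated exponential, so
$$e^{-|z|}\le|e^z|\le\frac{|z|^{\ell+1}e^{|z|}}{(\ell+1)!}.$$
With $t=|z|/(\ell+1)$, this implies $e^{-2t}\le et$, which fails for $t\le1/5$. Thus $|w_a|\le5/(\ell+1)$.

Restrict $\varphi$ to the finite-dimensional subspace and expand it as $\varphi(z)=\sum_kP_k(z,\dots,z)$, with $P_k$ symmetric and $k$-linear. Let $\zeta=\sum_aw_a\xi_a$, so that $\|\zeta\|\le5s$. Cauchy's estimates give $\|P_k(\zeta,\dots,\zeta)\|\le4^{-k}$. The terms with $k>\ell$ therefore sum to at most $4^{-\ell}$.

For $1\le k\le\ell$, expand $\mathbb EP_k(\zeta,\dots,\zeta)$ by multilinearity. The value $\mathbb EP_k(\xi_{a_1},\dots,\xi_{a_k})$ depends only on the partition of $\{1,\dots,k\}$ into groups of equal indices. It vanishes if some group is a singleton. A partition with group sizes $k_1,\dots,k_m\ge2$ has coefficient
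$$\sum_{a_1,\dots,a_m\text{ distinct}}w_{a_1}^{k_1}\cdots w_{a_m}^{k_m}.$$
This is zero for $m=1$. For $m>1$, sum over $a_m$ and use $\sum_aw_a^{k_m}=0$. The result is minus a sum of coefficients with $m-1$ groups, which vanish by induction. So every term with $1\le k\le\ell$ has mean zero. ∎

### D.3 Proof of Proposition 3.6

Modify (3) by replacing a batch $\widehat G^{t,a}(p)$ with $u[p]$ whenever they differ by more than $\eta$. Let $f^\star+v^t$ be the modified iterates, and put $\tilde f=f^\star+v^S$.

Suppose that $\|v^t\|\le r$. By Lemmas 3.3 and 3.4, and since $\sum_aw_a=1$,
$$v^{t+1}=\Psi(v^t)+\kappa^{-1}\Big(b+\sum_aw_a\xi_a\Big).$$
Here $b$ is the conditional bias of a modified batch, whose norm is negligible and at most $\eta$. The $\xi_a$ are conditionally i.i.d. and centred, with $\|\xi_a\|\le2\eta$. They lie in the finite-dimensional span of $u[p]$ and the piecewise linear functions on the grid. Thus
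$$\|v^{t+1}\|\le\Big(1-\frac1{4\kappa^2}\Big)r+\frac{11\eta}\kappa\le r .$$
By induction, all modified iterates stay in the ball. A union bound over the $S\ell$ batches shows that no replacement occurs, except with negligible probability.

Let $\Psi^j$ denote the $j$-fold composition of $\Psi$. Telescoping gives
$$\mathbb Ev^S=\Psi^S(v^0)+\sum_{t=0}^{S-1}\mathbb E\big[\Psi^{S-t-1}(v^{t+1})-\Psi^{S-t-1}(\Psi(v^t))\big].$$
The first term has norm at most $e^{-\ell}$.

For term $t$, condition on $v^t$ and define $\varphi(z)=\Psi^{S-t-1}(\Psi(v^t)+z/\kappa)$. By Lemma 3.4, $\varphi$ is holomorphic and bounded by $r\le1$ on $\{\|z\|<r/(4\kappa)=50\eta\}$. Lemma 3.5, applied to $\varphi(b+\cdot)$ with $s=2\eta$, gives
$$\Big\|\mathbb E\,\varphi\Big(b+\sum_aw_a\xi_a\Big)-\varphi(b)\Big\|\le4^{-\ell}.$$
The Schwarz lemma gives $\|\varphi(b)-\varphi(0)\|\le8\kappa\|b\|$. Each of the $S$ terms is therefore negligible, and so is their sum. ∎

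## E Proof of Theorem 5.1

**Accuracy.** By Lemmas 3.2 and 3.3, except with negligible probability, the pilot is good and $\|f^0-f^\star\|\le2\eta\le r$. Condition on such a pilot and $f^0$, which is real.

As in Appendix D.1, $\nu_i\le2\pi_i$. With $v=f^0-f^\star$, we also have
$$\nu\big((\pi/\nu)^2\big)=\prod_i\pi_i(e^{v_i})\,\pi_i(e^{-v_i})\le e^{2|v|_2^2}\le2. \tag{13}$$

Fix $f$ with $\|f-f^\star\|\le r$. Under $\nu$, the variable $\operatorname{Re}(f-f^0)^\nu$ is a sum of $d$ independent centred terms. Each is bounded by $4r\le1$, and their total variance is at most $8r^2$. By Bernstein's inequality with $t=\ell$, the sum lies in $[-1,1]$ except with probability $2e^{-\ell}$. Clipping therefore changes it negligibly in $L^1(\nu)$.

Let $\Delta=(f^\star-f^0)^\nu$ and $\bar J(x)=\mathbb E[J_1\mid X=x]$. Apply the previous paragraph to the variable $\tilde f$ of Proposition 3.6, and note that $|(\mathbb E\tilde f-f^\star)^\nu|\le2d\,\|\mathbb E\tilde f-f^\star\|$. It follows that $\nu(|\bar J-\Delta|)$ is negligible. Since $|\bar J-\Delta|\le2d$, so is $\nu(|\bar J-\Delta|^2)$.

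First ignore the cap in step 2. By (4), a proposal $x$ is accepted with probability $e^{-1-\bar J(x)}\ge e^{-2}$. The output has law $\hat\pi\propto\nu e^{-\bar J}$, and $\hat\pi\le e^2\nu$. Since $\pi\propto\nu e^{-\Delta}$, (13) gives
$$\mathrm{KL}(\pi\|\hat\pi)+\mathrm{KL}(\hat\pi\|\pi)=(\pi-\hat\pi)(\bar J-\Delta)\le\sqrt{2\nu(|\bar J-\Delta|^2)}+e^2\nu(|\bar J-\Delta|).$$
This is negligible. By Pinsker's inequality and Lemma 3.2, so is $\|\hat\pi-\pi^\star\|_{\mathrm{TV}}$.

The first $8\ell$ proposals are all rejected with probability at most $e^{-\ell}$. Their Poisson variables have total mean $16\ell$, and exceed $40\ell$ in total with probability at most $e^{-\ell}$. The cap thus changes the output with negligible probability. For large $C_0$, the sum of all errors is at most $\varepsilon$.

**Cost.** We have $n=O(\kappa^{16}\ell^8d)$. By Proposition 3.1, the $8\ell$ pilot fits use $O(\kappa^4\ell^3n)$ queries. The at most $40\ell$ runs use $O(\ell\cdot S\ell n)=O(\kappa^2\ell^3n)$ queries. The total is $O(\kappa^{20}\ell^{11}d)$. ∎

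## F Proof of Theorem 5.2

**Construction.** Divide $[0,1]^k$ into $m=h^{-k}$ cubes of side $h$. Take $m$ to be the smallest $k$-th power that is at least $2Q$ and at least a large universal constant. Then $m\le C_kQ$.

In the interior of cube $j$, place a smooth bump $g_j\ge0$. It is a rescaled copy of a fixed bump, with height of order $h^2$. Normalise the bumps so that $\int g_j\,d\gamma=s:=c_kh^{k+2}$ for every $j$, where $\gamma=\mathcal N(0,I_k/2)$. The density of $\gamma$ is bounded below on $[0,1]^k$. So, for small $c_k$, the value, gradient and Hessian of every bump have norm at most $1/4$.

Form $\lfloor d/(k+1)\rfloor$ disjoint blocks of coordinates $(x_b,y_b)\in\mathbb R\times\mathbb R^k$ of $z\in\mathbb R^d$. With independent uniform signs $\sigma_{bj}$, set
$$V(z)=|z|^2+\sum_b\sin(x_b)\,\Gamma_b(y_b),\qquad\Gamma_b=\sum_j\sigma_{bj}g_j .$$
The perturbation has Hessian norm at most 1, and $\nabla V(0)=0$. Hence Assumption 2.1 holds with $\kappa=3$.

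**The optimum reflects the sum of the signs.** The objective is a sum over blocks, so fix one block and drop its index. Define
$$t=\pi^\star(\sin x),\qquad a=\pi^\star(\Gamma(y)),\qquad a_0=\gamma(\Gamma)=s\sum_j\sigma_j .$$
By (1), $x$ has density proportional to $e^{-x^2-a\sin x}$. The mean of $\sin x$ under this density vanishes at $a=0$. Its derivative in $a$ is $-\operatorname{Var}(\sin x)$, which lies in $[-1,-c]$ for $|a|\le1/4$. So $t$ and $a$ have opposite signs, and $c|a|\le|t|\le|a|$.

Replacing the law $\pi_y^\star$ of $y$ by the product measure $\gamma$ cannot lower $F$. Hence $\mathrm{KL}(\pi_y^\star\|\gamma)\le t(a_0-a)$. Pinsker's inequality and $|\Gamma|\le1/4$ give
$$(a-a_0)^2\le\tfrac18\mathrm{KL}(\pi_y^\star\|\gamma)\le\tfrac18|a|\,|a-a_0| .$$
Thus $|a-a_0|\le|a|/8$. Consequently $t$ has the sign opposite to $\sum_j\sigma_j$, and $|t|\ge cs\,|\sum_j\sigma_j|$.

**Queries leave this sum uncertain.** With each query, reveal in every block the sign of the cube containing $y_b$, if there is one. These signs determine the oracle's answer. Condition on all revealed signs and on the algorithm's internal randomness. In each block, at least $m/2$ signs remain independent and uniform.

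The revealed part of $\sum_j\sigma_j$ is its conditional mean, so it has second moment at most $m$. It therefore lies in $[-2\sqrt m,2\sqrt m]$ with probability at least $3/4$. By the central limit theorem, the unrevealed part exceeds $3\sqrt m$ with probability at least $c$, and falls below $-3\sqrt m$ with the same probability. On the former event, then, each of $t\ge cs\sqrt m$ and $t\le-cs\sqrt m$ has conditional probability at least $c$.

The estimate $\hat t_b=\hat\mu(\sin x_b)$ is fixed by the conditioning. Hence, in every block,
$$\mathbb E(\hat t_b-t_b)^2\ge cs^2m\ge c_kQ^{-1-4/k}.$$
Finally, Lemma 2.2 gives $\sum_b(\hat t_b-t_b)^2\le W_2^2(\hat\mu,\pi^\star)\le2\operatorname{Gap}(\hat\mu)$, and $|\hat t_1-t_1|\le2\|\hat\mu-\pi^\star\|_{\mathrm{TV}}$. Both claimed bounds hold on average over the signs, so each holds for some $V$. ∎
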